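# Exact Convex Solution of Wasserstein Robust Concave Fractional Programs with Independent Data above a Critical Radius

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the maximization of the worst-case expectation of a concave-convex ratio over a type-1 Wasserstein ball with continuous support. The existing method for this model alternates between two non-convex problems. We prove that if the data are independent and the radius exceeds an explicit threshold, then with high probability one convex program gives the exact global optimum. The denominator must grow linearly with the transport distance, as a linear cost does when its coefficients have no upper bound.

For $S$ i.i.d. $\sigma$-sub-Gaussian cost vectors and a common numerator function, the threshold is $(1+o(1))\sigma\sqrt{2\log S}$, plus terms proportional to the error of the sample mean and to the diameter of the numerator's parameter set. The leading constant is sharp. For some such distributions, no polynomial-time algorithm finds a $1/S$-optimal solution at a smaller constant unless NP = RP.

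For Cobb-Douglas production efficiency with $n$ factors, independent uniform costs, the $\ell_1$ metric and a suitable polynomial sample size, the change from hard to polynomially solvable occurs at a radius of order $\sqrt{n\log S}$. The samples themselves lie at distances of order $n$.

*Keywords:* Fractional programming, Distributionally robust optimization, Wasserstein distance, Exact convex reformulation, Production efficiency

## 1. Introduction

This paper concerns distributionally robust fractional programs

$$\max_{x\in\mathcal X}\ \inf_{\mathbb P\in\mathcal D}\ \mathbb E_{(a,c)\sim\mathbb P}\left[\frac{f(x,a)}{g(x,c)}\right], \tag{1}$$

where $f>0$ is concave in $x$, $g>0$ is convex in $x$, and $\mathcal D$ is the type-1 Wasserstein ball of radius $\tau$ around the empirical distribution of $S$ samples.

At $\tau=0$, problem (1) is a sum of $S$ ratios. Dey et al. (2024) solve it by branch and bound, with an iteration bound of order $\epsilon^{-S/2}$, and report experiments with up to ten scenarios. For a ball with continuous support they outline a cutting surface method. Its master problems are non-convex fractional programs, and efficient cut generation is left open. Robustness thus appears to add a second layer of difficulty.

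We show that it can remove the difficulty instead. For every $t>0$,

$$\frac fg\ \ge\ 2\sqrt{tf}-tg, \tag{2}$$

with equality exactly when $g/\sqrt f=1/\sqrt t$. In a sum of ratios, each scenario needs its own $t$. A Wasserstein adversary, however, raises costs first where $g/\sqrt f$ is smallest, as in water filling, and all the scenarios that it reaches share one value of $t$. If it reaches every scenario, a single $t$ suffices and the bound (2) leads to a convex program.

For this to happen at every $x$, the radius may have to be comparable to the distance between samples. We prove that a much smaller radius suffices to recover the global optimum.

### 1.1. Motivating Examples

Throughout, $\hat x:=(1,x)\in\mathbb R^{n+1}$.

#### 1.1.1. Robust Cobb-Douglas Production Efficiency

The model of Dey et al. (2024) has

$$f(x,a)=a_0\prod_{j=1}^n x_j^{a_j},\qquad g(x,c)=c^T\hat x, \tag{3}$$

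with nonnegative exponents that sum to one. Transport is measured by the $\ell_1$ norm of the change in $(a,c)$. Their test instances have $a_0,c_0\in[1,2]$ and $c_j\in[0,1]$, with independent uniform or beta distributed costs.

#### 1.1.2. Sums of Linear Ratios with Ambiguous Costs

Scenario $s$ has a revenue $(b^s)^T\hat x$ and a cost $(c^s)^T\hat x$, and only the cost vectors may be transported. At radius zero this is the classical sum of linear ratios problem.

### 1.2. Contributions

The main result, Theorem 4.2, gives a radius above which one convex program solves (1) exactly with high probability. It assumes independent data, a feasible set and radius fixed before sampling, and a denominator that can be raised at a constant rate per unit of transport. The feasible set can be any compact convex set. The theorem needs tail bounds only at each fixed decision, with no union bound over decisions.

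For i.i.d. sub-Gaussian linear costs and a common numerator, the leading term of the radius is $\sigma\sqrt{2\log S}$ (Corollary 4.3). Theorem 6.1 shows that, unless NP = RP, no polynomial-time algorithm of accuracy $1/S$ improves the constant in this term. Corollary 4.4 covers sums of linear ratios with independent bounded coefficients.

For model (3), with no upper bound on the transported costs, we obtain the following as $n\to\infty$.

- With uniform costs and $S\ge n^2$, the problem is solved with high probability in time polynomial in the input size and $\log(1/\epsilon)$ if $\tau\ge\frac12\sqrt{n\log S}$.
- With the same costs and $S=n^{40}$, accuracy $1/S$ cannot be reached in polynomial time if $\tau\le\frac15\sqrt{n\log S}$, unless NP = RP.
- If $S\to\infty$ and $\log S=o(n)$, then for each cost distribution used by Dey et al. (2024), any radius at which the ball can contain the true distribution is above the threshold. In this regime global optimality can also be certified, with high probability, in polynomial time.

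## 2. Literature Review

### 2.1. Stochastic and Robust Fractional Programs

One concave-convex ratio can be maximized by a convex program (Charnes & Cooper, 1962; Schaible, 1974). Gorissen (2015) treats the worst case of one ratio, and Ji & Lejeune (2021) treat reward-risk ratios under Wasserstein ambiguity. Neither objective is an expectation of ratios.

Sums of ratios are NP-hard (Matsui, 1996; Freund & Jarre, 2001). The approximation scheme of Mittal & Schulz (2013) assumes a fixed number of ratios. The bounds of Kim & Mehrotra (2021) and Dey et al. (2024) are exponential in that number. Bose et al. (2022) approximate a variance-regularized robust model by a mixed-integer conic program. For continuous support, Dey et al. (2024) use the cutting surface algorithm of Luo & Mehrotra (2019). We know of no earlier exact convex solution of (1).

### 2.2. Origins of the Techniques

Inequality (2) is the quadratic transform (Benson, 2004; Shen & Yu, 2018). Wasserstein duality and the resulting norm penalties are well known (Mohajerin Esfahani & Kuhn, 2018; Blanchet et al., 2019; Gao & Kleywegt, 2023). Chen et al. (2026) study the inner problem as an allocation of the transport budget. Pflug et al. (2012) show that a very large radius simplifies a portfolio problem.

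Our proof also uses a familiar fact from cross-validation: an optimizer does at least as well on a sample as the optimizer computed without that sample. Leave-one-out arguments have established tightness of convex relaxations in other settings, such as phase synchronization (Zhong & Boumal, 2018).

## 3. A Convex Approximation

### 3.1. A General Framework

We allow the numerator function to depend on the scenario. Given samples $(a^s,c^s)\in A\times C$, let

$$V(x):=\inf\left\{\frac1S\sum_{s}\mathbb E_{\mathbb P_s}\!\left[\frac{f_s(x,a)}{g(x,c)}\right]\ :\ \frac1S\sum_{s}\mathbb E_{\mathbb P_s}\big[d(a,a^s)+d(c,c^s)\big]\le\tau\right\}, \tag{4}$$

where $\mathbb P_1,\dots,\mathbb P_S$ range over distributions on $A\times C$. Put $V^*:=\sup_{x\in\mathcal X}V(x)$. If all $f_s$ equal one fixed function $f$, this is (1), and we speak of a *common numerator*. If $A$ is a single point, only the denominators are ambiguous.

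The standing assumptions are as follows.

**(A1)** $\mathcal X\subset\mathbb R^n$ is nonempty, compact and convex, $S\ge2$, and $\tau>0$.

**(A2)** $A$ is a compact metric space of diameter $D$. Each $f_s$ is positive, continuous, and concave in $x$.

**(A3)** $C$ is a metric space. The function $g$ is positive, continuous, and convex in $x$.

**(A4)** There is a positive continuous convex function $N$ such that, for all $x$, $c$ and $\ell\ge0$,
$$\max\{g(x,c'):d(c',c)\le\ell\}=g(x,c)+\ell N(x).$$

By *linear costs* we mean that $\mathcal X\subset\mathbb R^n_+$, $g=c^T\hat x$, and $C=\{c\in\mathbb R_+^{n+1}:c_0>0\}$ carries an $\ell_p$ norm. Then (A4) holds with the dual norm $N(x)=\|\hat x\|_*$.

We write $g_s(x):=g(x,c^s)$, $m_s(x):=\min_{a\in A}\sqrt{f_s(x,a)}$ and $v_+:=\max\{v,0\}$. A bar denotes an average over $s$.

### 3.2. The Convex Program

Define

$$u_s(t,x,\mu):=\min_{a\in A}\left\{2\sqrt{tf_s(x,a)}+\mu\,d(a,a^s)\right\},$$

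$$R(t,x,\mu):=\frac1S\sum_s\big[u_s(t,x,\mu)-tg_s(x)\big]-\tau\mu,$$

and consider

$$R^*:=\max\{R(t,x,\mu):\ x\in\mathcal X,\ t\ge0,\ \mu\ge tN(x)\}. \tag{5}$$

When the argument $\mu$ is omitted, it equals $tN(x)$.

**Proposition 3.1.** *Problem (5) is a convex program in the variables $(t,y,\mu)$ with $y=tx$. Its maximum is positive and is attained with $t>0$. Every feasible point satisfies $R(t,x,\mu)\le V(x)$.*

*Proof.* The perspective $tf_s(y/t,a)$ is concave, hence so are its square root and $u_s$. The perspectives of $g_s$ and $N$ are convex, as is the constraint $y\in t\mathcal X$.

We have $R\le2\sqrt{tf_{\max}}-\tau\mu$, where $f_{\max}$ bounds all $f_s$. Also $R(t,x)>0$ for every $x$ and all small $t>0$. These facts give attainment with $t>0$.

By (2) and (A4), every $(a,c)$ satisfies

$$\frac{f_s(x,a)}{g(x,c)}\ge u_s(t,x,\mu)-tg_s(x)-\mu\big[d(a,a^s)+d(c,c^s)\big].$$

Integrating and averaging over $s$ proves the last claim. □

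We call (5) *exact* if $R^*=V^*$. In that case every $\epsilon$-optimal solution of (5) gives an $\epsilon$-optimal solution of the robust problem. If $A$ is a single point, maximizing over $t$ reduces (5) to one concave-convex ratio:

$$R^*=\max_{x\in\mathcal X}\ \frac{\Big(\frac1S\sum_s\sqrt{f_s(x)}\Big)^2}{\bar g(x)+\tau N(x)}. \tag{6}$$

### 3.3. The Approximation Error

In the next lemma, $1/\sqrt t$ is the water level. The first inequality says that only scenarios above this level cause an error. The second bounds the level from below.

**Lemma 3.2.** *For every $x\in\mathcal X$ there is $t>0$ such that*

$$V(x)\le R(t,x)+\frac1S\sum_s\big(tg_s(x)-\sqrt t\,m_s(x)\big)_+, \tag{7}$$

$$(\tau-D)N(x)\le\frac1S\sum_s\left(\frac{m_s(x)}{\sqrt t}-g_s(x)\right)_+. \tag{8}$$

*Proof.* Fix $x$ and drop it from the notation. For $\mu\ge0$ let

$$\Theta(\mu):=-\tau\mu+\frac1S\sum_s\inf_{a,c}\left\{\frac{f_s(a)}{g(c)}+\mu\, d(a,a^s)+\mu\, d(c,c^s)\right\}.$$

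Weak duality gives $\Theta\le V$. As a function of the radius, the value (4) is finite, convex and nonincreasing. It therefore has a subgradient $-\mu\le0$ at $\tau$. Applying the subgradient inequality to point masses $\mathbb P_s$ gives $\Theta(\mu)\ge V$, so $\Theta(\mu)=V$. By (A4) and Proposition 3.1, $\Theta(0)=0<V$. Hence $\mu>0$, and we put $t=\mu/N$.

For given $s$ and $a$, write $\phi=\sqrt{tf_s(a)}$ and $\gamma=tg_s$. By (A4), with $e=\mu\,d(c,c^s)$, minimization over $c$ gives

$$\psi(\phi,\gamma):=\min_{e\ge0}\left\{\frac{\phi^2}{\gamma+e}+e\right\}=2\phi-\gamma+\frac{(\gamma-\phi)_+^2}{\gamma}. \tag{9}$$

The minimum is attained at $e=(\phi-\gamma)_+$. Since $\phi\ge\phi_0:=\sqrt t\,m_s$, the last term of (9) is at most $(\gamma-\phi_0)_+$. Adding $\mu\,d(a,a^s)$ and minimizing over $a$ proves (7).

Let $a^*$ minimize $\psi(\phi,\gamma)+\mu\,d(a,a^s)$, with corresponding value $\phi^*$. Comparison with a minimizer of $f_s$ gives

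$$\psi(\phi^*,\gamma)+\mu\,d(a^*,a^s)\le\psi(\phi_0,\gamma)+\mu D.$$

The function $\phi\mapsto\psi(\phi,\gamma)-(\phi-\gamma)_+$ is nondecreasing. Therefore

$$(\phi^*-\gamma)_++\mu\,d(a^*,a^s)\le(\phi_0-\gamma)_++\mu D.$$

Dividing by $\mu=tN$ shows that the minimizer lies within distance

$$D+\frac1N\left(\frac{m_s}{\sqrt t}-g_s\right)_+ \tag{10}$$

of $(a^s,c^s)$. This bound holds at every positive multiplier, with the corresponding $t$.

Now take $0<\mu'<\mu$, and let $\tau'$ be the average distance moved by the minimizers at $\mu'$. Using these same points at $\mu$ gives

$$\Theta(\mu')\le\Theta(\mu)\le\Theta(\mu')+(\mu-\mu')(\tau'-\tau). \tag{11}$$

Thus $\tau'\ge\tau$. Applying (10) at $\mu'$ and letting $\mu'\uparrow\mu$ proves (8). □

The next two remarks concern linear costs and a common numerator, so that $m_s=m$. Let $\Delta:=\max_s\|c^s-\bar c\|$.

**Remark 3.3 (Arbitrary data).** If $m/\sqrt t<\max_sg_s$, the right side of (8) is at most $\Delta N$. Hence $\tau>D+\Delta$ makes the error in (7) vanish at every $x$. For the costs of Section 1.1.1, $\Delta$ is of order $n$, so this condition requires a very large radius.

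**Remark 3.4 (Compact support).** The function $V$ is unchanged if $C$ is replaced by a subset that contains, for each $s$, all $c\ge c^s$ with $\|c-c^s\|\le\tau+\Delta+D+1$.

To see this, note that (11) gives $\tau'\le\tau$ when $\mu'>\mu$. Each minimizer at $\mu'=t'N$ moves at least $(m/\sqrt{t'}-g_s)/N$, so in the limit $m/\sqrt t\le\bar g+\tau N$. By (10), the minimizers for multipliers near $\mu$ can be chosen in the subset. The two concave dual functions then agree near $\mu$ and have the same maximum.

## 4. Exactness Analysis

From now on the data are random.

**(A5)** The objects $\mathcal X,A,C,g,\tau$ are nonrandom. The $2S$ random elements $(f_1,a^1),\dots,(f_S,a^S),c^1,\dots,c^S$ are independent.

Nonrandom numerator data are a special case.

### 4.1. The Main Theorem

In high dimension there are usually feasible decisions at which a given sample is exceptionally expensive, so the error in (7) need not vanish uniformly. The following lemma lets us avoid uniform control.

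**Lemma 4.1.** *Let $Z$ be a compact metric space, $B$ a nonrandom continuous function on $Z$, and $Y_1,\dots,Y_M$ independent random continuous functions on $Z$. Suppose that a nonrandom set $Z'\subseteq Z$ contains all maximizers of $B+\sum_{j\ne i}Y_j$ for every $i$. Suppose also that $\Pr[Y_i(w)\le0]\le\beta_i$ for each $w\in Z'$. Then, with probability at least $1-\sum_i\beta_i$, every maximizer $w$ of $B+\sum_jY_j$ satisfies $Y_i(w)>0$ for all $i$.*

*Proof.* Let $w_i$ maximize $U_i:=B+\sum_{j\ne i}Y_j$, chosen measurably as a function of $(Y_j)_{j\ne i}$. Then $w_i\in Z'$ is independent of $Y_i$, so $\Pr[Y_i(w_i)\le0]\le\beta_i$. Moreover,

$$U_i(w)+Y_i(w)\ge U_i(w_i)+Y_i(w_i)\ge U_i(w)+Y_i(w_i).$$

Hence $Y_i(w)\ge Y_i(w_i)$, and a union bound over $i$ completes the proof. □

To use the lemma, we construct an upper bound on $V$ that is a sum of independent terms and that equals $R$ whenever all these terms are positive.

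**Theorem 4.2.** *Assume (A1)–(A5). Let $\Gamma,\lambda:\mathcal X\to(0,\infty)$ be continuous and nonrandom, and put*

$$\beta_0:=\sum_{s}\left(\sup_{x\in\mathcal X}\Pr[g_s(x)\ge\Gamma(x)]+\sup_{x\in\mathcal X}\Pr[m_s(x)\le\lambda(x)]\right).$$

*Let $L:=(\Gamma+DN/2)/\lambda$ and*

$$T:=\max_{x\in\mathcal X}\ \frac1{S\,N(x)}\sum_s\big(L(x)m_s(x)-g_s(x)\big)_+.$$

*Then*

$$\Pr\big[\tau>D+T\ \text{ and }\ V^*\ne R^*\big]\le\beta_0.$$

The suprema in $\beta_0$ are outside the probabilities. The only quantity to be controlled uniformly in $x$ is the average in $T$.

*Proof.* Let $Z:=\{(t,x):x\in\mathcal X,\ 0\le t\le L(x)^{-2}\}$, and let $Z'$ be its part with $t>0$. Define

$$\pi_s(t,x):=\tfrac12\big(u_s(t,x)-tDN(x)\big).$$

Since $2\sqrt t\,m_s\le u_s\le2\sqrt t\,m_s+tDN$, we have

$$\sqrt t\,m_s-\tfrac12tDN\le\pi_s\le\sqrt t\,m_s. \tag{12}$$

Consider the function

$$U(t,x):=R(t,x)+\frac1S\sum_s\Big[t(g_s-\Gamma)_++(t\Gamma-\pi_s)_+\Big]. \tag{13}$$

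*Step 1: if $\tau>D+T$, then $V^*\le\max_ZU$.* Fix $x$ and take $t$ from Lemma 3.2. If $1/\sqrt t\le L(x)$, then (8) gives $\tau-D\le T$, a contradiction. Hence $(t,x)\in Z$. By (12),

$$(tg_s-\sqrt t\,m_s)_+\le(tg_s-\pi_s)_+\le t(g_s-\Gamma)_++(t\Gamma-\pi_s)_+.$$

Thus (7) gives $V(x)\le U(t,x)$.

*Step 2: $U$ is a sum of independent terms.* Let $\chi(v):=v+v_+$, which has the same sign as $v$. We have the identities

$$u_s+(t\Gamma-\pi_s)_+=tDN+2t\Gamma+\chi(\pi_s-t\Gamma),$$

$$-tg_s+t(g_s-\Gamma)_+=-t\Gamma+t(\Gamma-g_s)_+.$$

Adding them and averaging over $s$ gives

$$U=t\big[\Gamma+(D-\tau)N\big]+\frac1S\sum_s\chi(\pi_s-t\Gamma)+\frac1S\sum_st(\Gamma-g_s)_+. \tag{14}$$

The first term is nonrandom. The other $2S$ terms are continuous on $Z$, and they are independent by (A5).

*Step 3: Lemma 4.1 applies to (14).* Remove any one of the $2S$ terms. The remaining sum vanishes at $t=0$. Since $S\ge2$, it retains a term $\chi(\pi_s-t\Gamma)\ge\sqrt t\,m_s-O(t)$, while every other term is at least $-O(t)$. It is therefore positive for small $t$, and its maximizers lie in $Z'$.

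Fix $(t,x)\in Z'$. The term $t(\Gamma-g_s)_+$ is positive if $g_s(x)<\Gamma(x)$. If $m_s(x)>\lambda(x)$, then

$$\sqrt t\,m_s>tL\lambda=t\Gamma+\tfrac12tDN,$$

so $\chi(\pi_s-t\Gamma)>0$ by (12).

Hence, with probability at least $1-\beta_0$, all $2S$ terms are positive at a maximizer of $U$ over $Z$. At that point $g_s<\Gamma$ and $\pi_s>t\Gamma$ for all $s$, so the sum in (13) vanishes. Thus $\max_ZU\le R^*$. If also $\tau>D+T$, then Step 1 and Proposition 3.1 give $V^*=R^*$. □

### 4.2. Sub-Gaussian Linear Costs

Let the costs be linear and i.i.d. with mean $c^\circ$. Write $\xi^s:=c^s-c^\circ$, $g^\circ(x):=(c^\circ)^T\hat x$ and $\eta:=\mathbb E\|\bar c-c^\circ\|$. For $\sigma>0$, call the costs *$\sigma$-sub-Gaussian* if

$$\mathbb E\exp\!\big(v\,\hat x^T\xi^s/N(x)\big)\le e^{v^2\sigma^2/2}\qquad\text{for all }x\in\mathcal X,\ v\in\mathbb R.$$

The symmetrization and contraction inequalities (Ledoux & Talagrand, 1991, Lemma 6.3 and Theorem 4.12) imply that, for every 1-Lipschitz $\varphi:\mathbb R\to\mathbb R$,

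$$\mathbb E\sup_{\|z\|_*\le1}\left|\frac1S\sum_s\varphi(z^T\xi^s)-\mathbb E\varphi(z^T\xi^1)\right|\le8\eta. \tag{15}$$

For the $\ell_1$ norm we also have $\eta\le\sum_j(\operatorname{Var}(c_j)/S)^{1/2}$.

**Corollary 4.3.** *Assume (A1)–(A5), a common numerator, and i.i.d. $\sigma$-sub-Gaussian linear costs. Let $0<\beta<1$. If*

$$\tau>\sigma\left(\sqrt{2\log(S/\beta)}+\frac12\right)+\frac{8\eta}\beta+\frac32D, \tag{16}$$

*then (5) is exact with probability at least $1-2\beta$.*

*Proof.* Put $r=\sigma\sqrt{2\log(S/\beta)}$, $\Gamma=g^\circ+rN$ and $\lambda=(1-\epsilon)m$ for a small $\epsilon>0$. The function $m$ is nonrandom, so the Chernoff bound gives $\beta_0\le\beta$.

A centered variable of variance at most $\sigma^2$ has expected positive part at most $\sigma/2$. By (15) and Markov's inequality, with probability at least $1-\beta$,

$$\frac1S\sum_s\big(g^\circ(x)-g_s(x)\big)_+\le\left(\frac\sigma2+\frac{8\eta}\beta\right)N(x)\quad\text{for all }x\in\mathcal X. \tag{17}$$

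On this event, $T\le r+D/2+\sigma/2+8\eta/\beta+O(\epsilon)$, with a nonrandom constant in the last term. For small $\epsilon$, (16) gives $\tau>D+T$, and Theorem 4.2 applies. □

The term $\eta$ has a statistical meaning. If $\tau<\|\bar c-c^\circ\|$, the ball contains no distribution with the true mean cost.

### 4.3. Sums of Linear Ratios

**Corollary 4.4.** *In the model of Section 1.1.2 with the $\ell_1$ metric, let $\mathcal X\subset\mathbb R_+^n$ and $\tau$ be nonrandom and satisfy (A1). Let all coefficients $b_j^s\in[1,2]$ and $c_j^s\in(0,2]$ be independent, with laws that do not depend on $s$. Let $0<\beta<1$. If*

$$\tau>4\sqrt{n+1}\left(\sqrt{2\log(S/\beta)}+\frac12\right)+\frac{32(n+1)}{\beta\sqrt S},$$

*then, with probability at least $1-4\beta$, the robust problem is solved exactly by the single ratio (6).*

*Proof.* By Hoeffding's lemma, both coefficient vectors are $\sigma$-sub-Gaussian with $\sigma=\sqrt{n+1}$. For both, the expected error of the sample mean is at most $\eta':=(n+1)/\sqrt S$. Let $f^\circ=\mathbb Ef_s$ and $r=\sigma\sqrt{2\log(S/\beta)}$, and choose

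$$\Gamma=\min\{g^\circ+rN,\ 3\|\hat x\|_1\},\qquad\lambda^2=\max\{f^\circ-rN,\ \|\hat x\|_1/2\}.$$

Since $g_s\le2\|\hat x\|_1$ and $f_s\ge\|\hat x\|_1$, we have $\beta_0\le2\beta$. Here $D=0$ and $\Gamma\le6\lambda^2$. The inequality $\sqrt{f_s}/\lambda\le1+(f_s-\lambda^2)/(2\lambda^2)$ then gives

$$(Lm_s-g_s)_+\le(\Gamma-g_s)_++3(f_s-\lambda^2)_+\le4rN+(g^\circ-g_s)_++3(f_s-f^\circ)_+.$$

By (17) and its counterpart for the numerators, $T\le4r+2\sigma+32\eta'/\beta$ with probability at least $1-2\beta$. Theorem 4.2 now applies. □

## 5. Robust Cobb-Douglas Production Efficiency

Consider (3) with linear costs and the $\ell_1$ metric. Let $\mathcal X\subset\mathbb R^n_{++}$ be a rational polytope. Let $A=[\underline a,\overline a]\times A'$, where $1\le\underline a\le\overline a\le2$ and $A'$ is a rational polytope in the unit simplex. Thus $D\le3$.

The points $a^s$, the set $\mathcal X$ and the radius are arbitrary but fixed before the costs are drawn. The vectors $c^s$ are i.i.d., with independent coordinates $c_0\in[1,2]$ and $c_j\in[0,1]$. By *uniform costs* we mean that each coordinate is uniform on its interval. The adversary may move costs above these intervals.

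### 5.1. Solution in Polynomial Time

**Theorem 5.1.**

*(a) Problem (5) can be solved to accuracy $\epsilon$ in time polynomial in the input size and $\log(1/\epsilon)$.*

*(b) For uniform costs, $S\ge n^2$ and $\tau\ge\frac12\sqrt{n\log S}$, it is exact with probability tending to one as $n\to\infty$.*

*(c) Fix $\rho>0$. If $S\to\infty$, $\log S=o(n)$ and $\tau\ge\rho n$, it is exact with probability tending to one.*

*(d) If the cost coordinates have densities at most $5/2$ and $S\le e^n$, the ball can contain the true distribution only if $\tau\ge n/80$.*

The density bound in (d) holds for the uniform, Beta(2,5) and Beta(5,2) laws used by Dey et al. (2024).

*Proof.* (a) The objective that defines $u_s$ is increasing in $a_0$ above $a_0^s$ and concave in $a_0$ below it. So we may take $a_0\in\{\underline a,a_0^s\}$. For either choice it remains to minimize the convex function

$$2\sqrt{ta_0}\,\exp\Big(\tfrac12\sum_ja_j\log x_j\Big)+\mu\sum_j|a_j-a_j^s|$$

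over $A'$. Approximate minimizers give approximate values and supergradients of $R$ in the variables $(t,y,\mu)$.

Let subscripts min and max denote bounds over the feasible set and the data. We have $R^*\ge R_0:=f_{\min}/(g_{\max}+\tau N_{\max})$. Since $R\le2\sqrt{tf_{\max}}-\tau\mu$ and $N\ge1$, every optimum satisfies

$$\frac{R_0^2}{4f_{\max}}\le t\le\mu\le\frac{4f_{\max}}{\tau^2}.$$

With these bounds the feasible region is a rational polytope. On it, $R$ has a Lipschitz constant of polynomial bit length. The ellipsoid method (Grötschel et al., 1988), used for both the inner and the outer problems, gives the claim.

(b) The inequality $\sinh(v)/v\le e^{v^2/6}$ gives $\sigma^2=(n+1)/12$. Also $\eta\le(n+1)/\sqrt S$. With $\beta=1/\log S$, the right side of (16) is $(1/\sqrt6+o(1))\sqrt{n\log S}$, and $1/\sqrt6<1/2$.

(c) Take $\sigma^2=(n+1)/4$ and $\beta=S^{-1/4}$. The right side of (16) is $O(\sqrt{n\log S}+nS^{-1/4})=o(n)$.

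(d) An $\ell_1$ ball of radius $(n+1)/40$ in $\mathbb R^{n+1}$ has volume at most $(e/20)^{n+1}$. Its probability is therefore at most $(e/8)^{n+1}\le e^{-n-1}$. The $S$ such balls around the samples carry less than half of the true mass, so at least half of that mass must travel a distance of $(n+1)/40$ or more. □

The argument in (a) also solves the Cobb-Douglas cut generation problem (40) of Dey et al. (2024), at any radius, when the support is a product $[\underline a,\overline a]\times\Xi'$ with $\Xi'$ compact and convex and the denominators are positive. Again $a_0\in\{\underline a,a_0^s\}$. For fixed $a_0$, the ratio $a_0\exp(\sum_ja_j\log x_j-\log c^T\hat x)$ is convex in the remaining parameters, so two convex programs suffice.

### 5.2. A Certificate of Global Optimality

Branch and bound returns an upper bound along with a solution. We now give an upper bound that can be checked from the data alone.

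Fix $r>0$ and a positive integer $k\le S$, and put $\bar\Gamma:=\bar g+rN$. For $J\subseteq\{1,\dots,S\}$, let $R_J^*$ be the value of the convex program (5) with $g_s$ replaced by $\bar\Gamma$ for all $s\in J$.

**Proposition 5.2.** *Suppose that*

$$\tau>D+2r+\frac{k\Delta}S\qquad\text{and}\qquad\Big\|\sum_{s\in J}(c^s-\bar c)\Big\|_1\le kr\quad\text{whenever }|J|=k. \tag{18}$$

*Then $V^*\le\max_{|J|<k}R_J^*$. In the setting of Theorem 5.1(c), take $r=\rho n/3$ and $k=\lceil9/\rho^2\rceil$. Then, with probability tending to one, (18) holds and this upper bound equals $R^*$.*

For fixed $\rho$, both (18) and the bound can be evaluated in polynomial time.

*Proof.* Fix $x$. By (18), fewer than $k$ scenarios have $g_s>\bar g+rN$, and fewer than $k$ have $g_s<\bar g-rN$. Hence

$$\frac1S\sum_s(\bar\Gamma-g_s)_+\le\left(2r+\frac{k\Delta}S\right)N<(\tau-D)N.$$

By (8), $m/\sqrt t>\bar\Gamma$. Then (7) gives $V(x)\le R_J^*$ for $J=\{s:g_s(x)>\bar\Gamma(x)\}$.

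For the second claim, let $|J|=k$. Then

$$\mathbb E\Big\|\sum_{s\in J}\xi^s\Big\|_1\le\frac{(n+1)\sqrt k}2\le\frac{k\rho(n+1)}6.$$

By the bounded differences inequality, the norm exceeds its mean by $k\rho n/12$ with probability $e^{-\Omega(n)}$. There are at most $S^k=e^{o(n)}$ sets $J$. Also $\Delta\le n+1$, and $\|\bar c-c^\circ\|_1\le\rho n/24$ with probability tending to one. Together these give (18), and they give $\bar\Gamma\ge\Gamma:=g^\circ+\rho nN/4$.

Every $R_J^*$ is then at most the maximum, over the feasible set of (5), of

$$R+\frac1S\sum_st(g_s-\Gamma)_+=\Big[\frac1S\sum_su_s-t\Gamma-\tau\mu\Big]+\frac1S\sum_st(\Gamma-g_s)_+.$$

This function is at most $2\sqrt{tf_{\max}}-\tau\mu$, so we may restrict it to the compact set where $\mu\le4f_{\max}/\tau^2$. The bracket is nonrandom. After any one term of the last sum is removed, the maximum is still positive and is attained only with $t>0$. By Lemma 4.1 and Hoeffding's inequality, with probability $1-Se^{-\Omega(n)}$ a maximizer has $g_s<\Gamma$ for all $s$. The maximum then equals $R^*$. □

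## 6. Hardness below the Threshold

We consider instances of (3) with known numerator parameters and the $\ell_1$ metric. A *family* specifies, for each odd $n$, a cost distribution, a sample size $S$, and a positive rational radius computable in time polynomial in $n$. Uniform variates are read through their binary digits.

An algorithm *solves* the family if it runs in polynomial time and, for all large $n$ and every rational polytope $\mathcal X\subset\mathbb R_{++}^n$ and numerator fixed before sampling, returns $x\in\mathcal X$ with $V(x)\ge V^*-1/S$ with probability at least $1/2$.

**Theorem 6.1.** *Suppose that NP $\ne$ RP.*

*(a) No algorithm solves a family with uniform costs, $S=n^{40}$ and $\tau\le\frac15\sqrt{n\log S}$.*

*(b) For every $\delta\in(0,1)$ there are an integer $M$ and $\sigma$-sub-Gaussian cost distributions, with $\sigma=\sigma(n)$, such that the following holds for $S=n^M$. No algorithm solves the family if $\tau\le(1-\delta)\sigma\sqrt{2\log S}$, whereas (5) solves it if $\tau\ge(1+\delta)\sigma\sqrt{2\log S}$.*

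*Proof.* *Step 1: the feasible set.* Take a 3-CNF formula with $k$ variables, and let $n=2k+1$. For $\omega\in[0,1]^k$ put

$$x_i=\frac{1+\omega_i}2,\qquad x_{k+i}=1-\frac{\omega_i}2\quad(i\le k),\qquad x_n=1.$$

These points form a cube $Q$. Give the literals the values $\omega_i$ and $1-\omega_i$. Let $\mathcal X\subseteq Q$ consist of the points at which the three values in each clause sum to at least one. It contains the center of $Q$. Take $f(x)=x_n$, so that $f=N=1$ on $Q$.

Call $x$ *fractional* if some $\omega_i$ lies in $[1/3,2/3]$. If $x\in\mathcal X$ is not fractional, every clause has a literal of value above $2/3$, so rounding $\omega$ satisfies the formula. Conversely, a satisfying assignment gives a vertex of $Q$ in $\mathcal X$.

Both cost distributions used below are exchangeable in coordinates $1,\dots,2k$ and satisfy $1\le g_s\le G$ on $Q$, for a bound $G$ given later. In particular, $g^\circ$ is constant on $Q$.

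*Step 2: the robust objective.* Put $t=\ell^{-2}$ in the dual formula from the proof of Lemma 3.2. By (9), the contribution of a scenario with cost $g$ is

$$h_\ell(g):=\int_\ell^\infty\frac2{v^3}(v-g)_+\,dv=\begin{cases}1/g,&g\ge\ell,\\ 2/\ell-g/\ell^2,&g\le\ell.\end{cases}$$

Therefore

$$V(x)=\max_{\ell>0}\int_\ell^\infty\frac2{v^3}\Big[\frac1S\sum_s(v-g_s(x))_+-\tau\Big]dv=\int_1^\infty\frac2{v^3}\Big[\frac1S\sum_s(v-g_s(x))_+-\tau\Big]_+dv.$$

The second equality holds because the bracket is nondecreasing in $v$ and negative for $v\le1$.

Let $W(x)$ be the last integral with the sample average replaced by an expectation. The weight $2/v^3$ has total mass one on $[1,\infty)$. Applying (15) for each $v$ gives

$$\mathbb E\sup_{x\in Q}|V(x)-W(x)|\le8\eta. \tag{19}$$

*Step 3: fractional points lose value.* The function $W$ is convex. By exchangeability it has the same value $W_0$ at all vertices of $Q$.

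Put $\ell=g^\circ+\tau$. For $v\ge\ell$, Jensen's inequality shows that the outer positive part in $W$ is inactive. Thus $W(x)$ is a convex function plus $\mathbb Eh_\ell(g_1(x))$.

For adjacent vertices $x',x''$ of $Q$, write $g'=g_1(x')$ and $g''=g_1(x'')$, and let

$$q:=\mathbb E\big[(g'-g'')^2\,\mathbf 1\{g'\ge\ell,\ g''\ge\ell\}\big].$$

By exchangeability, $q$ does not depend on the pair. The function $h_\ell$ is convex, with second derivative at least $2/G^3$ on $(\ell,G]$. So for $\theta\in[1/3,2/3]$,

$$W(\theta x'+(1-\theta)x'')\le W_0-\frac{\theta(1-\theta)q}{G^3}\le W_0-\frac{2q}{9G^3}.$$

Every fractional point is a convex combination of such points and obeys the same bound.

Suppose that

$$\eta+1/S=o(q/G^3). \tag{20}$$

By (19), with probability tending to one, $|V-W|\le q/(20G^3)$ throughout $Q$. If the formula is satisfiable, every fractional point then has $V(x)<V^*-1/S$. An algorithm solving the family would find a satisfying assignment with probability at least $1/2-o(1)$. The assignment can be checked, so NP = RP. It remains to verify (20) in the two cases.

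*Step 4: uniform costs.* Take $G=2n$. We have $\eta\le n/\sqrt S=n^{-19}$. Let $x',x''$ differ in $\omega_1$. With probability $1/32$, the centered costs satisfy $\xi_1\in[1/4,1/2]$ and $\xi_{k+1}\in[0,1/8]$. On this event $|g'-g''|\ge1/16$, and both $g'$ and $g''$ are at least $g^\circ+Y$. Here $Y$ is the contribution of the other coordinates. It is independent of the event and has variance $(5/96+o(1))n$.

We use Cramér's theorem (Petrov, 1975, Chapter VIII). If $Y$ is a sum of $O(n)$ independent, centered, uniformly bounded variables with $\operatorname{Var}Y$ of order $n$, then $\Pr[Y\ge y\sqrt{\operatorname{Var}Y}]$ is asymptotic to the standard normal tail for $0\le y=o(n^{1/6})$.

Since $\tau^2/(2\operatorname{Var}Y)\le(0.384+o(1))\log S$, we get $q\ge S^{-0.39}$ for large $n$. Thus $q/G^3\ge n^{-18.6}/8$, and (20) holds. This proves (a).

*Step 5: the sharp constant.* Choose $M>20$ with $(1-\delta)\sqrt{M/(M-20)}<1$, and put $p=n^{20}/S$. Let every coordinate of $c^\circ$ equal $2n$. With probability $1-p$ let $\xi=0$. Otherwise let $\xi=\pm((n-1)e_0+e_j)$, with a uniform sign and a uniform $j\in\{1,\dots,2k\}$. We may take $G=4n^2$.

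Put $\kappa=\log(1/p)$. We claim that these costs are $\sigma$-sub-Gaussian with $\sigma=n/\sqrt{2\kappa}$, for any feasible set. The variable $\hat x^T\xi/N(x)$ is symmetric, is at most $n$ in absolute value, and is nonzero with probability at most $p$. It therefore suffices to show that

$$1+e^{-\kappa}(\cosh w-1)\le e^{w^2/(4\kappa)}\qquad\text{for all }w.$$

Comparing coefficients of $w^{2j}$ for $j\ge1$, this follows from

$$\frac{e^{-\kappa}(4\kappa)^jj!}{(2j)!}=\frac{4^j}{\binom{2j}j}\cdot\frac{e^{-\kappa}\kappa^j}{j!}\le2\sqrt j\cdot\frac1{\sqrt{2\pi j}}<1.$$

Now $\sigma\sqrt{2\log S}=n\sqrt{M/(M-20)}$. Hence $\tau\le(1-\delta)\sigma\sqrt{2\log S}$ implies $\tau\le n-1$ for large $n$. The outcome $\xi=(n-1)e_0+e_1$ then shows that $q\ge p/(8n)$, so $q/G^3\ge p/(512n^7)$. On the other hand,

$$\eta\le2n\sqrt{p/S}=2pn^{-9},\qquad 1/S=pn^{-20}.$$

This proves (20), and with it the hardness claim.

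Finally, with $\beta=1/\log S$ and $D=0$, the right side of (16) is $(1+o(1))\sigma\sqrt{2\log S}$. Corollary 4.3 and the algorithm of Theorem 5.1(a), which does not use the cost distribution, give the positive claim. □

Step 5 proves hardness at $\tau=n-1$ for data with $\Delta=(1+o(1))n$. The threshold $\Delta$ of Remark 3.3 is therefore asymptotically the best possible for arbitrary data, unless NP = RP.

## 7. Concluding Remarks

For concave fractional programs that satisfy (A1)–(A5), Wasserstein ambiguity above the threshold of Theorem 4.2 lets one multiplier replace the $S$ scenario multipliers without loss of optimality. For sub-Gaussian linear costs, the leading term of this threshold is the best that any polynomial-time algorithm of high accuracy can achieve, unless NP = RP.

The results have several limits. They use a type-1 ball and enough room to raise costs, and they do not cover a tight box support. They do not address minimization models such as equitable resource allocation. The hardness theorem concerns inverse-polynomial accuracy and large polynomial sample sizes. We have not shown that the term $\eta$ in (16) is necessary, and for uniform costs the exact constant at the computational transition remains open.

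## References

Benson, H. P. (2004). On the global optimization of sums of linear fractional functions over a convex set. *Journal of Optimization Theory and Applications*, *121*, 19–39.

Blanchet, J., Kang, Y., & Murthy, K. (2019). Robust Wasserstein profile inference and applications to machine learning. *Journal of Applied Probability*, *56*, 830–857.

Bose, A., Sinha, A., & Mai, T. (2022). Scalable distributional robustness in a class of non convex optimization with guarantees. arXiv:2205.15624.

Charnes, A., & Cooper, W. W. (1962). Programming with linear fractional functionals. *Naval Research Logistics Quarterly*, *9*, 181–186.

Chen, G., Fattahi, S., & Shafiee, S. (2026). Oracle-based distributionally robust optimization under optimal transport ambiguity sets. arXiv:2608.03075.

Dey, S., Kim, C., & Mehrotra, S. (2024). An algorithm for stochastic convex-concave fractional programs with applications to production efficiency and equitable resource allocation. *European Journal of Operational Research*, *315*, 980–990.

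Freund, R. W., & Jarre, F. (2001). Solving the sum-of-ratios problem by an interior-point method. *Journal of Global Optimization*, *19*, 83–102.

Gao, R., & Kleywegt, A. (2023). Distributionally robust stochastic optimization with Wasserstein distance. *Mathematics of Operations Research*, *48*, 603–655.

Gorissen, B. L. (2015). Robust fractional programming. *Journal of Optimization Theory and Applications*, *166*, 508–528.

Grötschel, M., Lovász, L., & Schrijver, A. (1988). *Geometric Algorithms and Combinatorial Optimization*. Springer.

Ji, R., & Lejeune, M. A. (2021). Data-driven optimization of reward-risk ratio measures. *INFORMS Journal on Computing*, *33*, 1120–1137.

Kim, C., & Mehrotra, S. (2021). Solution approaches to linear fractional programming and its stochastic generalizations using second order cone approximations. *SIAM Journal on Optimization*, *31*, 945–971.

Ledoux, M., & Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

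Luo, F., & Mehrotra, S. (2019). Decomposition algorithm for distributionally robust optimization using Wasserstein metric with an application to a class of regression models. *European Journal of Operational Research*, *278*, 20–35.

Matsui, T. (1996). NP-hardness of linear multiplicative programming and related problems. *Journal of Global Optimization*, *9*, 113–119.

Mittal, S., & Schulz, A. S. (2013). A general framework for designing approximation schemes for combinatorial optimization problems with many objectives combined into one. *Operations Research*, *61*, 386–397.

Mohajerin Esfahani, P., & Kuhn, D. (2018). Data-driven distributionally robust optimization using the Wasserstein metric: performance guarantees and tractable reformulations. *Mathematical Programming*, *171*, 115–166.

Petrov, V. V. (1975). *Sums of Independent Random Variables*. Springer.

Pflug, G. C., Pichler, A., & Wozabal, D. (2012). The 1/N investment strategy is optimal under high model ambiguity. *Journal of Banking & Finance*, *36*, 410–417.

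Schaible, S. (1974). Parameter-free convex equivalent and dual programs of fractional programming problems. *Zeitschrift für Operations Research*, *18*, 187–196.

Shen, K., & Yu, W. (2018). Fractional programming for communication systems, Part I: Power control and beamforming. *IEEE Transactions on Signal Processing*, *66*, 2616–2630.

Zhong, Y., & Boumal, N. (2018). Near-optimal bounds for phase synchronization. *SIAM Journal on Optimization*, *28*, 989–1016.
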